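# Multi-Robot-Guided Evacuation of a Frictionless Crowd: A Fifth-Root Law for the Worst Sign Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evacuation model of Zheng et al., $n$ robots with arrow signs steer $N$ frictionless pedestrians through a force field shaped by a compactly supported kernel. We ask how long the robots need to bring a crowd with disordered velocities to rest. We assume that there is no noise, that the robots know the initial state exactly and may move arbitrarily fast anywhere in the plane, and that the other forces are entire functions bounded near the real plane, such as Gaussians. For every nonzero Lipschitz kernel with compact support, and $n$ above a threshold independent of $N$, any $d$-separated crowd state in a fixed compact set can be steered arbitrarily close to any other in time $O(n^{-1/2}N^{1/5}\log^2(nN/d))$. Conversely, there is a smooth, radially decreasing, compactly supported kernel for which $n\le N$ robots need time at least of order $n^{-1/2}N^{1/5}\log^{-6/5}N$ to stop a random crowd with bounded phase-space density. The worst-case exponent is therefore exactly $1/5$.

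## I. Introduction

An evacuation ends only when the people have reached safety and stopped there. A sign cannot address them one at a time, since everyone near it receives the same instruction. It is therefore natural to ask how the duration of a guided evacuation grows with the size of the crowd.

Zheng et al. [1] model each robot as a movable, rotatable force field acting on a social force model [2] without damping. They design controllers for a hydrodynamic approximation in which people at the same place have the same velocity. The crowd size does not appear in that approximation. When the velocities are spread out, however, an obstruction arises: forces that depend on position and time preserve volume in position–velocity space, so a continuum crowd with a phase-space density can never be stopped. A finite crowd has no volume, and mean-field estimates [3] transfer the obstruction to it only for times of order $\log N$.

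Steering finitely many particles with a common input is a problem of ensemble control [4]. Agrachev and Kazandjian [5] prove controllability of finite ensembles by translates of a generic incompressible field on the two- or three-dimensional torus. Kazandjian, Pozzoli, and Sigalotti [6] steer ensembles in phase space in arbitrarily short time, using potentials of unbounded amplitude. Mertz, Nersesyan, and Rissel [7] steer first-order particles in arbitrarily short time, using a singular kernel. These results give no growth rate in $N$ when the forces are bounded and smooth. The closest physical analogue is stochastic cooling of particle beams, which takes time proportional to $N$ at fixed bandwidth [8].

In this paper, we determine the time that can be guaranteed for every kernel allowed in [1]. We work with the microscopic model, noiseless dynamics, known entire interaction forces, and unrestricted robot inputs. The contributions are: (1) a design that steers the whole crowd in time $N^{1/5}/\sqrt n$, up to logarithms, for every such kernel and all large $n$; (2) a lower bound for random crowds in terms of the smoothness of the kernel; (3) an admissible kernel for which the two bounds agree up to logarithms. We are not aware of an earlier sharp polynomial rate for this kind of ensemble control.

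Several ingredients are borrowed. Chaotic amplification of a small correction is the targeting idea of Shinbrot et al. [9]. Our stirring maps are variants of Pierrehumbert's random shears, whose exponential mixing was proved through two-point motion in [10]. Generating volume-preserving maps from shears goes back to Andersén [11], and counting smooth maps by their Taylor coefficients to Kolmogorov and Tikhomirov [12]. The exponent comes from a row-and-column addressing scheme that attains this count.

Section II states the model and the problem. Section III gives the control design, and Section IV the lower bound. Section V concludes.

## II. Modeling of humans and robots

### A. Microscopic model

The room $\Omega\subset\mathbb R^2$ is bounded, open, and convex. Following [1], the humans obey

$$\dot x_j=v_j,\qquad \dot v_j=-\frac1N\sum_{l\ne j}\nabla U(x_j-x_l)+G(x_j)+F(x_j,t), \tag{1}$$

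and the robots obey

$$F(x,t)=\sum_{i=1}^n\bar K(x-r_i)\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix},\qquad \ddot r_i=\tau_i,\qquad \dot\theta_i=\eta_i. \tag{2}$$

The inputs $\tau_i,\eta_i$ are piecewise continuous and, as in [1], have no prescribed bound. Robots and humans are points, and collisions are ignored. Unlike [1], we allow the robots to leave $\Omega$. An input is *admissible* if it keeps all humans in $\Omega$.

**Assumption 1.** The kernel $\bar K$ is Lipschitz, compactly supported, and not identically zero.

**Assumption 2.** The potential $U$ is even. Both $U$ and $G$ are known and extend to entire functions on $\mathbb C^2$ that are bounded on $\{|\operatorname{Im}x|\le1\}$.

Assumption 1 includes the $C^1$, compactly supported, radially decreasing kernels postulated in [1]. Assumption 2 includes $U=0$ and the repulsive–attractive potential $C_re^{-|\xi|^2/\sigma_r^2}-C_ae^{-|\xi|^2/\sigma_a^2}$. It excludes the potential used in [1], which has a cusp at the origin.

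### B. Problem formulation

Fix a compact convex set $\Omega_0\subset\Omega$, a closed safe disk $S\subset\Omega_0$, and a speed $V>0$. Put $\mathcal X=\Omega_0\times\{|v|\le V\}$. A *configuration* is a list $P=(P_1,\dots,P_N)$ of states in $\mathbb R^4$. It is *$d$-separated* if $|P_j-P_l|\ge d$ for $j\ne l$. Throughout, $N\ge2$ and $0<d\le1$.

Let $T(P,Q)$ be the infimum of the times $T$ such that, for every $\varepsilon>0$, some admissible input takes the crowd from $P$ to within $\varepsilon$ of $Q$ at a time at most $T$. Define $T_{\rm stop}(P)$ in the same way, with $Q$ replaced by the set of configurations at rest in $S$.

**Problem 1 (Stopping time).** Find the growth of $T_{\rm stop}$ in $N$ and $n$ that can be guaranteed for every kernel satisfying Assumption 1.

Constants $C,c>0$ may change from line to line. They never depend on $N$, $n$, $d$, or the configurations.

## III. Control design

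### A. Design philosophy

The following count, which ignores logarithms, guides the design. In one unit of time, the robots can displace the crowd by a polynomial field of degree $k$ in the four state variables. Such a field carries $k^4$ numbers, but its amplitude is only about $e^{-k}$. Stirring amplifies it to order one in time $k$. In the same amount of time the robots can apply $k$ such fields, each to a different group of people. Time $k$ should therefore suffice for $k^5$ people.

### B. Design of the robot inputs

We use the theorem of Malgrange and Ehrenpreis [13], [14]: every nonzero continuous linear operator on the space of entire functions on $\mathbb C^2$ that commutes with translations is surjective.

**Lemma 1.** Under Assumptions 1 and 2 there are $r_0,C_0$ with the following property. Let $E(x,t)$ be a real force field, entire in $x$ and measurable in $t\in[0,T]$, with $|E|\le n/C_0-C_0$ for complex $|x|\le r_0$. Any $N$ solutions of $\ddot x=E(x,t)$ that stay in $\Omega$ can be approximated uniformly, together with their velocities, by solutions of (1)–(2) with the same initial states and admissible inputs.

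*Proof.* Let $D$ be a closed disk containing $\Omega-\operatorname{supp}\bar K$. The operator $\mu\mapsto\bar K*\mu$ on entire functions is surjective, hence open. Thus, for some $r_0$, every entire $f$ equals $\bar K*\mu$ with
$$\int_D|\mu|\le C\sup_{|x|\le r_0}|f|.$$
Let $x_l(t)$ be the given solutions. At each time, apply this to the components of
$$f=E-G+\frac1N\sum_l\nabla U(\cdot-x_l(t))$$
and take real parts. For $C_0$ large, $\int_D|\mu|\le n$. On $\Omega$, therefore, $f$ is an average of fields $n\bar K(\cdot-r)(\cos\theta,\sin\theta)$ with $r\in D$. Any unused weight is split between opposite directions.

Since $\nabla U(0)=0$, the given motion solves the convexification of (1) in which all robots share one control $(r,\theta)$. The system is Lipschitz and the control set is compact. By the Filippov–Ważewski relaxation theorem [15], the motion is a uniform limit of motions with measurable controls $(r,\theta)$. Approximate these in $L^1$ by smooth functions having the robots' initial data, and use Gronwall's inequality. Close approximations remain in the open set $\Omega$. ∎

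### C. Design of elementary maneuvers

Until Section III-F we use normalized position $X$ and time $\sigma$, and consider
$$X_b''=-\omega_b^2X_b+g_b(X,\sigma),\qquad b=1,2,\qquad (\omega_1,\omega_2)=(2,3). \tag{3}$$
Write the state as $z_b=X_b+iX_b'/\omega_b$, or as $y\in\mathbb R^4$ with $z_1=y_1+iy_2$ and $z_2=y_3+iy_4$. Let $B_R$ be the ball of radius $R$ about $0$ in $\mathbb R^4$.

A *maneuver* is a time-$2\pi$ map of (3). A family of maps is *cheap* if its members are compositions of a bounded number of maneuvers and, uniformly over the family,

- the forces $g$ are entire in $X$ and bounded on each compact subset of $\mathbb C^2$;
- trajectories starting in a bounded set stay in a bounded set.

A *shear* is a map $(z_1,z_2)\mapsto(z_1+f(z_2),z_2)$, or the same with the indices exchanged. Here $f(z)=\sum f_{ab}z^a\bar z^b$, and $\|f\|_r=\sum|f_{ab}|r^{a+b}$ is finite for all $r$. Any number of shears fit into one maneuver.

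**Lemma 2.** There is an absolute constant $C_1$ such that every composition of $M\ge2$ shears, with functions $f_1,\dots,f_M$, is a maneuver whose force satisfies
$$|g|\le M^{C_1}\max_l\|f_l\|_{M^{C_1}r}\qquad\text{for complex }|X|\le r,\ r\ge1.$$

*Proof.* The variables $\zeta_b=e^{i\omega_b\sigma}z_b$ satisfy $\zeta_b'=ie^{i\omega_b\sigma}g_b/\omega_b$, and agree with $z_b$ at $\sigma=0,2\pi$. It suffices to produce one shear of $\zeta$ on an interval $I$ of length $2\pi/M$. We treat a shear of $\zeta_1$, the other case being symmetric.

Take $g_2=0$ and $g_1=\sum_ju_j(\sigma)(2X_2)^j$ with real $u_j$. Then $\zeta_2$ is constant, and $\zeta_1$ changes by
$$\frac i{\omega_1}\sum_j\sum_{a=0}^j\binom ja\zeta_2^a\bar\zeta_2^{\,j-a}\int_Iu_je^{i\lambda_a\sigma}d\sigma,\qquad \lambda_a=\omega_1+(j-2a)\omega_2.$$
For each $j$ we must prescribe these $j+1$ moments. Neither frequency is a multiple of the other, so $\lambda_a+\lambda_{a'}\ne0$ for all $a,a'$. We can therefore extend the prescribed values, by conjugation and by zero, to moments $m_\lambda=\overline{m_{-\lambda}}$ for all integers $|\lambda|\le J=3j+3$.

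Divide $I$ into $2J+1$ pieces of length $\Delta$, and let $u_j=c_s$ on piece $s=0,\dots,2J$. The conditions become
$$\gamma_\lambda\sum_sc_st_\lambda^s=m_\lambda,\qquad t_\lambda=e^{i\lambda\Delta},$$
where $\gamma_\lambda$ is the integral of $e^{i\lambda\sigma}$ over the first piece. Since $2J\Delta<\pi$, we have $|\gamma_\lambda|\ge\Delta/2$ and
$$\prod_{\lambda'\ne\lambda}|t_\lambda-t_{\lambda'}|\ge(J!)^2(\Delta/2)^{2J}\ge(c/M)^{2J}.$$
Lagrange interpolation gives a unique solution. It is real by symmetry, and
$$|c_s|\le(CM)^{6j+7}\max_a|f_{a,j-a}|.$$
Summing over $j$ proves the bound. ∎

A *burst* is a composition of $M\ge\max\{2,k\}$ polynomial shears of degree at most $k$, where $k\ge1$ and $\|f_l\|_1\le M^{-(2C_1+1)k}$. A *twist* is a map
$$(z_1,z_2)\mapsto\big(e^{i(\beta+\xi\cdot z_2)}z_1,\ z_2\big),\qquad \beta\in\mathbb R,\ \xi\in\mathbb R^2,$$
or the same with the indices exchanged. The dot is the scalar product of $\mathbb R^2$. Both classes are closed under inversion.

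**Lemma 3.** The following families are cheap: all bursts; translations by vectors in a bounded set; and twists with $|\xi|\le\kappa$, for any fixed $\kappa$.

*Proof.* During a shear, the controlling coordinate has constant modulus. By Lemma 2 with $M=2$, shears with uniformly bounded norms $\|f\|_r$, for each $r$, are therefore cheap. This covers translations.

For a burst, Lemma 2 gives $|g|\le(r/M)^k\le e^r$. If $M\ge10(R+1)$, a trajectory starting in $B_R$ stays in $B_{R+1}$. Otherwise, the burst consists of boundedly many bounded shears.

A rotation of the $(y_a,y_b)$-plane, with $a\le2<b$ and angle $|\vartheta|\le\pi/2$, is a product of three linear shears with coefficients $-\tan(\vartheta/2)$, $\sin\vartheta$, $-\tan(\vartheta/2)$. Conjugation by quarter turns gives the other two coordinate planes. Every element of $SO(4)$ is a product of six coordinate rotations, so $SO(4)$ is cheap. Consequently, we may add to any coordinate an entire function of two others, taken from a locally bounded family.

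After a rotation of $z_2$, the angle of a twist has the form $2\psi(y_3)$ with $\psi$ affine. The maps
$$A:\ z_1\mapsto z_1+e^{i\psi}y_4,\qquad B:\ y_4\mapsto y_4-\operatorname{Re}(e^{-i\psi}z_1)$$
each consist of two such additions. They fix $y_3$, and $ABA$ is a quarter turn in the coordinates $(\operatorname{Re}(e^{-i\psi}z_1),y_4)$. Hence $R_\psi=(ABA)^2$ sends $(z_1,y_4)$ to $(-e^{2i\psi}\bar z_1,-y_4)$. The twist is $R_\psi R_0$. ∎

### D. Design of the stirring map

A *round* is a twist of $z_1$ followed by a twist of $z_2$. The parameters are independent, with $\beta$ uniform on the circle and $\xi$ uniform on $\{|\xi|\le\kappa\}$. A *stirring map* $\Psi$ of length $m\ge1$ adds $3$ to both $z_1$ and $z_2$, performs $m$ rounds, adds $7$ to both, and performs $m$ more rounds.

Twists preserve $|z_1|$ and $|z_2|$. On any fixed ball, therefore, the intermediate states of $\Psi^{\pm1}$ are bounded independently of $m$, and the first two derivatives are at most $C^m$. Let $y_*$ be the point $z_1=z_2=7$.

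**Lemma 4.** Fix a sufficiently large absolute constant $\kappa$. For $y\in B_1$, the law $\nu_y$ of $\Psi(y)$ has density between $c$ and $C$ on $y_*+B_1$, and its $y_3$-marginal has density between $c$ and $C$ on $[-2,2]$. For distinct $y,y'\in B_1$,
$$\big\|\operatorname{Law}(\Psi(y),\Psi(y'))-\nu_y\otimes\nu_{y'}\big\|_{TV}\le C2^{-m}|y-y'|^{-1/2}. \tag{4}$$

*Proof.* One round makes the two phases of a point independent and uniform. So the two complex coordinates of $\Psi(y)$ are independent and rotation invariant. Each has modulus distributed as $|7+\rho e^{i\phi}|\in[3,11]$, with $\rho\in[2,4]$ fixed and $\phi$ uniform. This modulus has density bounded above and below on $[6,8]$, which gives the density claims.

Now consider two points with moduli in $[2,11]$. Their four phases form a Markov chain. Put $D_b=|z_b-z_b'|$ and $W_b=D_b^{-1/2}\ge c$. Let $\mathsf M_b$ be the Markov operator of a twist of $z_b$, and let $\Pi_b$ average over the phases of $z_b,z_b'$.

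After a twist of $z_1$, its phase is uniform and independent of the phase difference $t\in[-\pi,\pi]$ between $z_1$ and $z_1'$. The increment $\xi\cdot(z_2-z_2')$ of that difference has a unimodal density bounded by $1/(\kappa D_2)$. Periodizing, the density of $t$ differs from the uniform density by at most $2/(\kappa D_2)$ pointwise, and by at most $2$ in $L^1$. Since the new value of $W_1$ is at most $C|t|^{-1/2}$, splitting the integral at $|t|=\kappa D_2$ gives
$$|\mathsf M_1-\Pi_1|W_1\le C\kappa^{-1/2}W_2,\qquad \Pi_1W_1\le CW_2,$$
with $C$ independent of $\kappa$. The same holds with the indices exchanged.

Put $\mathsf M=\mathsf M_1\mathsf M_2$ and $\Pi=\Pi_1\Pi_2$. The identity
$$\mathsf M-\Pi=\mathsf M_1(\mathsf M_2-\Pi_2)+(\mathsf M_1-\Pi_1)\Pi_2$$
shows that $\mathsf M-\Pi$ has norm at most $C\kappa^{-1/2}\le1/2$ for the weighted norm $\sup|f|/W_2$. Twists preserve the uniform law of the phases, so $\mathsf M^m-\Pi=(\mathsf M-\Pi)^m$. After $m$ rounds, the law is thus within $C2^{-m}W_2$ of uniform.

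After the first round, $\mathbb EW_2\le C|y-y'|^{-1/2}$. This follows from the displayed bounds if $D_2\ge c|y-y'|$. Otherwise, the first twist changes $D_1$ by at most $11\kappa D_2$ and leaves $D_1\ge|y-y'|/2$, and we apply the bounds to the second twist.

Hence, up to an error of the size in (4), the phases are independent and uniform after the first $m$ rounds. Under that law $\mathbb EW_2\le C$, and translation does not change $W_2$. The last $m$ rounds contribute a further error $C2^{-m}$. ∎

**Lemma 5.** Let $P,Q$ be configurations in $B_{1/2}$ and $0<\delta\le1/2$. There are a configuration $P'$ and a map $\Theta=\Psi'^{-1}\Psi$, with $\Psi,\Psi'$ stirring maps of length at most $C\log(N/\delta)$, such that $|P_j'-P_j|\le\delta$ and $|\Theta(P_j')-Q_j|\le\delta$ for all $j$.

*Proof.* Take a ball of radius $\delta_1$ in $B_1$ and a ball of radius $\delta_2$ in $y_*+B_1$. By Lemma 4, the fraction of the first that is mapped into the second has mean at least $c\delta_2^4$ and variance at most $C2^{-m}\delta_1^{-1/2}$. It vanishes with probability at most $C2^{-m}\delta_1^{-1/2}\delta_2^{-8}$.

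A union bound gives a map $\Psi'$ of length $m'\le C\log(N/\delta)$ that sends, for each $j$, a point within $\delta/2$ of $Q_j$ to a point $R_j\in y_*+B_{1/2}$. Its inverse maps the ball of radius $\delta C^{-m'}$ about $R_j$ to within $\delta$ of $Q_j$. A second union bound gives a map $\Psi$ that sends, for each $j$, a point within $\delta$ of $P_j$ into that ball. ∎

### E. Design of individual corrections

For vector fields write $[A,B]=DB\,A-DA\,B$ and $\Psi^*A=(D\Psi)^{-1}A\circ\Psi$. If $a=\mathrm{id}+\epsilon^pA+O(\epsilon^{p+1})$ and $b=\mathrm{id}+\epsilon^qB+O(\epsilon^{q+1})$ are analytic families with $p,q\ge1$, expanding $ba-ab$ gives
$$b^{-1}a^{-1}ba=\mathrm{id}+\epsilon^{p+q}[A,B]+O(\epsilon^{p+q+1}). \tag{5}$$
A bracket acts only where both fields act. We use one field to select a row of people and the other to distinguish the people in that row.

**Lemma 6.** Let $P$ be a $d$-separated configuration in $B_{1/2}$, and put $\ell=\log(N/d)$. Every configuration $P'$ with
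$$\max_j|P_j'-P_j|\le\exp(-CN^{1/5}\ell^2)$$
is the image of $P$ under at most $CN^{1/5}\ell^2$ maps from the families in Lemma 3. All intermediate states lie in a fixed ball.

*Proof.* **1) Addresses.** Put $h=c_0N^{-1/5}$, with $c_0\le1/2$ small. Draw independent stirring maps $\Psi,\Psi'$ of length $O(\ell)$, long enough that the error in (4) is at most $h^5$ for all pairs in $P$. Put $s_j=\Psi'(P_j)_3$. Say that $(\Psi,\Psi')$ *isolates* $j$ if $\Psi(P_j)\in y_*+B_{1/2}$, if $|s_j|\le1$, and if for every $l\ne j$,
$$|\Psi(P_l)-\Psi(P_j)|>h\quad\text{or}\quad|s_l-s_j|>2h. \tag{6}$$
The first two conditions hold with probability at least a constant $c_1>0$. For a given $l$, the probability that they hold and (6) fails is at most $Ch^4\cdot Ch$. For $c_0$ small, $j$ is therefore isolated with probability at least $c_1/2$.

It follows that some list of $O(\log N)$ pairs isolates everyone. Assign to each $j$ a pair that isolates it and a point $a\in h\mathbb Z$ with $|s_j-a|\le h/2$. Call $(\Psi,\Psi',a)$ the *row* of $j$. There are at most $C\ell/h$ rows.

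**2) Polynomial fields.** Let $T_k$ be the Chebyshev polynomial of degree $k=\lceil C_2\ell/h\rceil$, with $C_2$ to be chosen, and put
$$\chi(t)=T_k\big(1+(h^2-t)/32^2\big).$$
All distances to which we apply it are less than $32$. By Markov's inequality, for $i=0,1,2$,
$$|\chi^{(i)}|\le k^{2i}\ \text{ on }[h^2,32^2],\qquad |\chi^{(i)}|\le k^{2i}\chi(0)\ \text{ on }[0,32^2]. \tag{7}$$
Since $T_k(1+s)\ge\frac12(1+\sqrt{2s})^k$ for $s\ge0$, we also have $\chi\ge\frac12e^{ckh}$ on $[0,h^2/4]$.

For a row, define $Y(y)=\chi((y_3-a)^2)e_1$. Write $H_{il}\varphi=(\partial_i\varphi)e_l-(\partial_l\varphi)e_i$. For a member $j$ of the row, define
$$A_j=H_{13}\varphi_1+H_{24}\varphi_2,\qquad \varphi_b(y)=q_b\big(y-\Psi(P_j)\big)\,\frac{\chi(|y-\Psi(P_j)|^2)}{\chi(0)},$$
where $q_1,q_2$ are quadratic forms. Since $A_j$ vanishes at $\Psi(P_j)$,
$$[\Psi'^*Y,\Psi^*A_j](P_j)=D\Psi(P_j)^{-1}\big(H_{13}\partial_uq_1+H_{24}\partial_uq_2\big), \tag{8}$$
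where $u=D\Psi(P_j)(\Psi'^*Y)(P_j)$ satisfies $|u|\ge e^{ckh-C\ell}$.

The linear forms $\partial_uq_b$ can be prescribed freely. Indeed, for any vector $p$, the symmetric matrix
$$\frac{pu^T+up^T}{|u|^2}-\frac{(p\cdot u)\,uu^T}{|u|^4}$$
maps $u$ to $p$. Given $w_j\in\mathbb R^4$, we can thus make (8) equal to $w_j$. The coefficients of $q_1,q_2$ are then linear in $w_j$ and at most $e^{C\ell-ckh}|w_j|$.

At $P_l$ with $l\ne j$, condition (6) lets us apply the first bound in (7) to one of the two fields. We apply the second bound to the other. The factor $\chi(0)$ cancels, and
$$\big|[\Psi'^*Y,\Psi^*A_j](P_l)\big|\le k^6e^{C\ell-ckh}|w_j|\le\frac{|w_j|}{4N}$$
for $C_2$ large.

Let $A$ be the sum of the $A_j$ in a row, and let $Z_w$ be the sum of $[\Psi'^*Y,\Psi^*A]$ over all rows. With $\|w\|=\max_j|w_j|$, we obtain
$$|Z_w(P_j)-w_j|\le1/4\qquad\text{for }\|w\|\le1. \tag{9}$$

**3) Bursts.** For $\|w\|\le1$, each $A$ is a sum of $O(k^4)$ terms $H_{13}(\gamma pp')$ and $H_{24}(\gamma pp')$. Here $p(y_1,y_2)$ and $p'(y_3,y_4)$ are monomials of degree at most $2k+2$, and $\gamma$ is linear in $w$ with $|\gamma|\le e^{Ck}$. We have
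$$H_{13}(\gamma pp')=[\gamma p'e_1,\ pe_3],$$
and similarly for $H_{24}$. The maps $\mathrm{id}+\epsilon\gamma p'e_1$ and $\mathrm{id}+\epsilon pe_3$ are shears. By (5), composing their commutators gives a map
$$\mathcal A_\epsilon=\mathrm{id}+\epsilon^2A+O(\epsilon^3)$$
made of $O(k^4)$ shears.

Since $\log k\le C\ell$, both $\mathcal A_\epsilon$ and $\mathcal Y_\epsilon=\mathrm{id}+\epsilon Y$ are single bursts for real $|\epsilon|\le\epsilon_0=e^{-C_3k\ell}$, if $C_3$ is large. For each row, take the commutator of $\Psi'^{-1}\mathcal Y_\epsilon\Psi'$ and $\Psi^{-1}\mathcal A_\epsilon\Psi$. Composing over the rows gives
$$\Phi_{w,\epsilon}=\mathrm{id}+\epsilon^3Z_w+O(\epsilon^4).$$
Each row uses $O(\ell)$ maps from Lemma 3, for a total of $O(\ell^2/h)$.

**4) Exact correction.** All these maps are entire in $(y,\epsilon)$. The stirring maps and their inverses are $e^{C\ell}$-Lipschitz on complex neighborhoods of radius $e^{-C\ell}$ of the points $P_j$ and of their images, respectively. Thus each conjugated burst moves a point near $P_j$ by at most $|\epsilon|e^{Ck}$. There are $O(k)$ of them. For $C_3$ large and complex $|\epsilon|\le\epsilon_0$, induction shows that the orbit never leaves these neighborhoods. In particular, all intermediate states are bounded and $|\Phi_{w,\epsilon}(P_j)-P_j|\le1$.

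Cauchy's estimate in $\epsilon$ now gives
$$|\Phi_{w,\epsilon}(P_j)-P_j-\epsilon^3Z_w(P_j)|\le2(\epsilon/\epsilon_0)^4,\qquad 0<\epsilon\le\epsilon_0/2.$$
Take $\epsilon=\epsilon_0^4/8$ and put $\Gamma(w)_j=\epsilon^{-3}(\Phi_{w,\epsilon}(P_j)-P_j)$. The map $\Gamma$ is continuous, and (9) gives $\|\Gamma(w)-w\|\le1/2$ on the unit ball. For $\|w^*\|\le1/2$, Brouwer's theorem gives a fixed point of $w\mapsto w-\Gamma(w)+w^*$, so $\Gamma(w)=w^*$. Every displacement of size at most $\epsilon^3/2$ is therefore attained, and $\log(2/\epsilon^3)\le Ck\ell\le CN^{1/5}\ell^2$. ∎

### F. Evacuation time analysis

**Theorem 1.** Consider (1)–(2) with unrestricted robot inputs, under Assumptions 1 and 2. There are $n_0$ and $C$, independent of $N$, such that for $n\ge n_0$ and all $d$-separated configurations $P,Q$ in $\mathcal X$,
$$T(P,Q)\le C\,\frac{N^{1/5}}{\sqrt n}\,\log^2\frac{nN}{d}.$$

*Proof.* First let $P,Q$ be $d'$-separated normalized configurations in $B_{1/2}$. Apply Lemma 5 with $\delta$ equal to the radius in Lemma 6. Move $P$ to $P'$ by Lemma 6, apply $\Theta$, and then apply the inverse of the map from Lemma 6 that takes $Q$ to $\Theta(P')$. This joins $P$ to $Q$ exactly in normalized time $O(N^{1/5}\log^2(N/d'))$. By Lemma 3, the forces are uniformly bounded on compact subsets of $\mathbb C^2$, and $|X|\le R_1$ for an absolute constant $R_1$.

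Place the origin in $\Omega_0$, and choose $a>0$ so that $\{|x|\le aR_1\}\subset\Omega$. Set $x=aX$ and $\sigma=\omega t$, with $\omega=c_*\sqrt n$.

To enter the normalized ball, apply the force $-\omega_0^2x$ for a quarter period, where $\omega_0=a\omega/(4\operatorname{diam}\Omega)$. This maps $(x,v)$ to $(v/\omega_0,-\omega_0x)$. By convexity, the path $x\cos\omega_0t+(v/\omega_0)\sin\omega_0t$ stays within $V/\omega_0$ of $\Omega_0$. For large $n$ it therefore stays in $\Omega$. The resulting normalized configuration lies in $B_{1/2}$ and is $cd/\sqrt n$-separated.

The same statements hold for the states $(-v/\omega_0,\omega_0x)$ that a final quarter period sends to the states $(x,v)$ of $Q$. Join these two normalized configurations as above.

All physical forces used are at most $C\omega^2$ on the complex ball $|x|\le r_0$. Choose $c_*$ small and then $n_0$ large, and apply Lemma 1. Dividing the normalized duration by $\omega$ gives the result. ∎

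**Remark 1.** A crowd that starts at rest, as in the simulations of [1], is much easier to evacuate. Place the origin at the center of $S$. Two quarter periods with frequencies $\omega_0<\omega_0'$ map $(x,0)$ to $(-\omega_0x/\omega_0',0)$. Lemma 1 then gives $T_{\rm stop}=O(n^{-1/2})$ for large $n$ and every $N$. The growth in the next section is caused by the spread of the velocities.

## IV. Limits of evacuation speed

### A. Lower bound for smooth kernels

**Assumption 3.** The kernel $\bar K$ is bounded and smooth. There are a constant $A_0$ and a nondecreasing sequence $\Lambda_k\ge1$ such that
$$\|\partial^\alpha\bar K\|_\infty\le A_0\,\alpha!\,\Lambda_{|\alpha|}^{|\alpha|-1}\qquad\text{for }|\alpha|\ge1.$$

**Assumption 4.** The initial states are independent, with a common bounded density $f_0$ supported in $\mathcal X$.

The next theorem applies to all admissible inputs, including those chosen with full knowledge of the initial states.

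**Theorem 2.** Let Assumptions 2, 3, and 4 hold. There is $c>0$ such that the following statements hold for every integer $k\ge1/c$ with $\max\{n,\Lambda_k\}\le2^{k/10}$.

(a) If $k^5\Lambda_k^3\le cN$, then $T_{\rm stop}\ge ck/\sqrt n$ with probability at least $1-e^{-cN}$.

(b) Fix $\mathcal T=S\times\{|v|\le v_*\}$ and $q>\|f_0\|_\infty\operatorname{vol}\mathcal T$, on which $c$ may also depend. If $k^6\Lambda_k^3\le cN$, then with probability at least $1-e^{-cN}$, no admissible input places $qN$ or more humans in $\mathcal T$ at any time $t\le ck/\sqrt n$.

*Proof.* **1) Rescaling.** Put $\sigma=\sqrt n\,t$ and $u=v/\sqrt n$. Along any solution of (1), all humans follow one system
$$x'=u,\qquad u'=E(x,\sigma),\qquad E=\frac1n\Big(F+G-\frac1N\sum_l\nabla U(\cdot-x_l)\Big).$$
By Assumption 3 and Cauchy's estimates for $U$ and $G$, there is a constant $L\ge1$ such that, with $\Lambda=C\Lambda_k$,
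$$|E|\le L,\qquad|\partial^\alpha E|\le L\,\alpha!\,\Lambda^{|\alpha|-1}\quad(1\le|\alpha|\le k). \tag{10}$$
For admissible inputs, $|u|\le V+L$ when $\sigma\le1$. When $\sigma\ge1$, comparing $x(\sigma-1)$ with $x(\sigma)$ gives $|u|\le\operatorname{diam}\Omega+L$. All states therefore remain in a fixed box $\mathcal B$.

Let $\mathcal F$ be the set of flow maps of all systems satisfying (10), over intervals of length at most $1/\Lambda$. This set does not depend on the sample. Its members preserve volume and are $e^{C/\Lambda}$-Lipschitz.

**2) Short flows.** In the variables $(\Lambda x,u)$ and time $\Lambda\sigma$, a member $\phi\in\mathcal F$ is a flow for time at most one of a field $b$ with $|\partial^\alpha b|_\infty\le L\alpha!$ for $1\le|\alpha|\le k$.

The derivatives of $\phi$ of orders $1,\dots,k$ at a point depend only on those of $b$ along its trajectory. They equal the derivatives at $0$ of the flow of
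$$\tilde b(\zeta)=\sum_{1\le|\alpha|\le k}\frac{\partial^\alpha b}{\alpha!}\,\zeta^\alpha,$$
with coefficients evaluated along that trajectory. For complex $|\zeta|_\infty\le1/2$ we have $|\tilde b(\zeta)|_\infty\le30L|\zeta|_\infty$. This flow is therefore holomorphic and bounded by $1/2$ on the polydisc of radius $h_0=e^{-30L}/2$. Cauchy's estimate gives
$$|\partial^\alpha\phi|_\infty\le\alpha!\,h_0^{-|\alpha|}\qquad(1\le|\alpha|\le k).$$

Cover the rescaled box by $C\Lambda^2$ cubes of half-side $h_0/8$. On each cube, the Taylor polynomial of degree $k-1$ has error at most $4^k8^{-k}=2^{-k}$. After the cube's center is subtracted, it has at most $4k^4$ scalar terms, each bounded by $C$ on the cube.

Record each term to accuracy $2^{-k}k^{-4}$, and keep one member of $\mathcal F$ for every record that occurs. This gives at most $\exp(C\Lambda^2k^5)$ maps, which approximate every member of $\mathcal F$ within $C2^{-k}$ on $\mathcal B$.

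**3) Long flows.** A flow for time $\sigma\le ck$ is a composition of $m=\lceil ck\Lambda\rceil$ members of $\mathcal F$. Replace each by its representative. Along trajectories that stay in $\mathcal B$, the total error is at most
$$Cm\,e^{Cm/\Lambda}2^{-k}\le2^{-k/2}$$
for $c$ small. We obtain a deterministic list of at most $\exp(Ck^6\Lambda_k^3)$ volume-preserving maps. Whatever admissible input is used, and at any time $\sigma\le ck$, one map in the list reproduces all $N$ states within $2^{-k/2}$.

**4) Union bounds.** If $T_{\rm stop}<ck/\sqrt n$, some listed map sends all initial states into $\{|x|\le C,\ |u|\le2^{1-k/2}\}$. This set has volume $C2^{-k}$, and the initial density in $(x,u)$ is at most $n\|f_0\|_\infty$. The probability is therefore at most
$$\exp(Ck^6\Lambda_k^3)\,(Cn2^{-k})^N\le e^{CckN}\,2^{-kN/2},$$
which proves (a).

For (b), the error in the variables $(x,v)$ is at most $2^{-k/4}$. A listed map sends a random initial state to within this distance of $\mathcal T$ with probability at most $q-\delta$, for a fixed $\delta>0$ and large $k$. By Hoeffding's inequality, the exceptional probability is at most $\exp(Ck^6\Lambda_k^3-2\delta^2N)$. ∎

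For example, suppose that $\|\partial^\alpha\bar K\|_\infty\le C^{|\alpha|+1}(\alpha!)^\gamma$ with $\gamma\ge1$. Then we may take $\Lambda_k=Ck^{\gamma-1}$. For $n\le N$, part (a) gives $T_{\rm stop}\ge cN^{1/(3\gamma+2)}/\sqrt n$ with high probability. The standard bump function $\exp(-1/(1-|\xi|^2))$ on the unit disk has $\gamma=2$ and gives the exponent $1/8$.

### B. The worst kernel

**Theorem 3.** Consider (1)–(2) with unrestricted robot inputs, under Assumptions 2 and 4. For every kernel satisfying Assumption 1, and $n_0\le n\le N$, with probability at least $1-C/N^2$,
$$T_{\rm stop}\le C\,\frac{N^{1/5}\log^2N}{\sqrt n}.$$
For every $R>0$ there is a smooth radial kernel, strictly decreasing in $|\xi|$ on $[0,R]$ and zero beyond, such that for $n\le N$, with probability at least $1-C/N^2$,
$$T_{\rm stop}\ge c\,\frac{N^{1/5}}{\sqrt n\,\log^{6/5}N}.$$

*Proof.* Two given initial states are within $1/N$ of each other with probability at most $CN^{-4}$. Thus $P$ is $1/N$-separated with probability at least $1-C/N^2$. Apply Theorem 1 with a $c/N$-separated target at rest in $S$.

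For the lower bound we use the classical infinite convolution [16, Sec. 1.3]. Let $\beta_j$ be the uniform probability density on the disk of radius $a_j=a/(j\log^2(j+1))$, where $a$ is chosen so that $\sum_ja_j=R$. The density $\beta=\beta_1*\beta_2*\cdots$ is radial and nonincreasing, and its support is the disk of radius $R$.

A first derivative of $\beta_j$ is a measure of mass at most $2/a_j$. For $s=|\alpha|\ge1$, placing one derivative on each of $\beta_2,\dots,\beta_{s+1}$ gives
$$\|\partial^\alpha\beta\|_\infty\le\|\beta_1\|_\infty\prod_{j=2}^{s+1}\frac2{a_j}\le C^{s+1}s!\,\log^{2s}(s+2).$$
The kernel $\bar K=(R^2-|\xi|^2)\beta$ is strictly decreasing on its support, and satisfies the same bound by Leibniz's rule. Since $s!\le2^s\alpha!$ and $\log^2(s+2)\le C2^s$, Assumption 3 holds with $\Lambda_k=C\log^2(k+2)$. Apply Theorem 2(a) with $k=\lfloor c'N^{1/5}\log^{-6/5}N\rfloor$ and $c'$ small. ∎

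**Remark 2.** The exponent $1/5$ concerns stopping to arbitrary accuracy. Suppose instead that everyone need only enter a fixed set $\mathcal T=S\times\{|v|\le v_*\}$ with $\|f_0\|_\infty\operatorname{vol}\mathcal T<1$. For the kernel just constructed and $n_0\le n\le N$, Theorems 1 and 2(b) place the required time between $cN^{1/6}/(\sqrt n\log N)$ and $CN^{1/5}\log^2N/\sqrt n$, with high probability. We have not closed this gap.

## V. Conclusion

In the noiseless, undamped model with entire interaction forces and unrestricted robots, the worst-case time to stop a random crowd is $N^{1/5}/\sqrt n$ up to logarithms, for $n_0\le n\le N$. A team of fixed size suffices for any crowd size, but the time it needs can grow as a power of $N$ that the hydrodynamic approximation does not show.

The design needs very fast robots and very precise measurements, so it describes the limits of the model and is not meant for deployment. The lower bound applies to slower robots as well, although it relies on the absence of damping. The sharp exponent at fixed tolerance, the sharpness of $1/(3\gamma+2)$ for individual kernels, and the case of interaction potentials with a cusp are left open here.
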